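**Letter**

Claude

*Autonomous unpublished manuscript*

# Push-Sum Based Algorithm With Private Convex Constraints: A Sharp Dimension Criterion for Convergence Without Constraint Qualification

Dear Editor,

This letter studies convex optimization over time-varying unbalanced graphs when each agent holds its own closed convex set in $\mathbb R^p$, accessed by exact projections. We ask whether the agents can converge to one common optimal solution when no constraint qualification is assumed. Let $k$ be the dimension of the intersection of the sets. Suppose that an optimal solution exists, the subgradients are bounded, and the graphs are uniformly jointly strongly connected with weights bounded below. We prove that a push-sum iteration, with step-sizes tuned from shared projections, converges whenever $\min\{k,p-k\}\le1$. This covers every such problem with $p\le3$. For all other pairs $(k,p)$ and at least two agents, no algorithm converges to an optimal solution on every problem, even if it is centralized and randomized and the cost is linear.

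The subgradient-push method [1] solves unconstrained problems on these graphs, and [2] treats a common constraint set by dual averaging. Xu *et al.* [3] handled a common set by a correction term with a second step-size $\beta(r)$. Their main theorem gives convergence to a common optimal solution under conditions that include $\sum_r\alpha^2(r)/\beta(r)<\infty$, where $\alpha(r)$ is the subgradient step-size. A push-sum method of this type for nonidentical sets was studied in [4].

For nonidentical sets, convergence of the iterates is usually derived from a constraint qualification, such as an interior point [5], linear regularity [6], or Slater's condition [7]. Centralized penalty theory goes further. It gives convergence of the distance to a bounded solution set [8], [9], and convergence of the iterates under a summability condition that links the parameters to the problem [10]. The closest negative result known to us is [11], on convex bilevel problems. There the iteration budget is fixed before the hard problem is chosen, so asymptotic convergence is not excluded.

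The contributions are as follows. Theorem 1 contains the theorem of [3] and extends it to private sets with an arbitrarily weak error bound, provided the step-sizes match that bound. In particular, the step-sizes suggested in [3] work for all closed convex semialgebraic sets. Theorem 2 removes all prior knowledge of an error bound when $\min\{k,p-k\}\le1$, at the price of relaying a growing list of projected points. Theorem 3 shows that this is impossible in every other case. Theorems 2 and 3 are the main results.

**Preliminaries:** We first describe the network and fix the notation.

*Graph theory:* The agents form the set $\mathcal N=\{1,\dots,n\}$ and communicate over a digraph $\mathcal G(r)$ at step $r=0,1,\dots$. The weight matrix $B(r)$ is column stochastic, and $B_{ij}(r)>0$ exactly when $i=j$ or $j$ sends to $i$.

*Assumption 1:* There are $b>0$ and an integer $H\ge1$ such that all positive weights are at least $b$, and the union of any $H$ consecutive graphs is strongly connected.

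The lower bound on the weights is implicit in [3], which uses the consensus estimate of [1].

*Notations:* The norm is Euclidean, $x^{(l)}$ is the $l$-th coordinate of $x$, and $P_S$ is the projection onto a closed convex set $S$. The affine hull and relative interior of $S$ are $\operatorname{aff}S$ and $\operatorname{ri}S$, and $\dim S=\dim\operatorname{aff}S$. The symbol $\partial g_i(x)$ denotes any subgradient, and $\chi(t)=\min\{t,t^2\}$ for $t\ge0$. A *modulus* is a concave nondecreasing function $\omega$ on $[0,1]$ with $\omega(t)\ge t$.

We use the following standard fact, the deterministic Robbins–Siegmund lemma. If nonnegative sequences satisfy $a_{r+1}\le(1+b_r)a_r-d_r+c_r$ for all large $r$, with $\sum(b_r+c_r)<\infty$, then $a_r$ converges and $\sum d_r<\infty$.

**Main results:** Consider the problem

$$\min_{x\in X}\ g(x)=\frac1n\sum_{i=1}^n g_i(x),\qquad X=\bigcap_{i=1}^nX_i, \tag{1}$$

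where agent $i$ holds a convex function $g_i:\mathbb R^p\to\mathbb R$ and a closed convex set $X_i$. Throughout, the solution set $X^*$ is nonempty and $g^*$ is the optimal value. Put

$$\rho(y)=\max_i\operatorname{dist}(y,X_i),\qquad Y=X\cup\operatorname{aff}X^*.$$

We use the iteration of [3], with each agent projecting onto its own set:

$$z_i(r+1)=\sum_jB_{ij}(r)y_j(r),\qquad w_i(r+1)=\sum_jB_{ij}(r)w_j(r), \tag{2a}$$

$$x_i(r+1)=\frac{z_i(r+1)}{w_i(r+1)},\qquad s_i(r+1)=P_{X_i}(x_i(r+1)), \tag{2b}$$

$$v_i(r+1)=\frac{x_i(r+1)-s_i(r+1)}{\max\{1,\|x_i(r+1)-s_i(r+1)\|\}}, \tag{2c}$$

$$y_i(r+1)=z_i(r+1)-\beta(r)v_i(r+1)-\alpha(r)\partial g_i(s_i(r+1)). \tag{2d}$$

Here $w_i(0)=1$ and $y_i(0)$ is arbitrary.

*Assumption 2:* There is $D>0$ with $\|\partial g_i(s_i(r+1))\|\le D$ for all $i$ and $r$.

This holds automatically for compact sets $X_i$, and also for Lipschitz costs.

*Assumption 3:* The step-sizes satisfy $\alpha(r)\ge0$, $\beta(r)>0$, $\sum\alpha(r)=\infty$ and $\sum(\alpha^2(r)+\beta^2(r))<\infty$.

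For the analysis, fix any $x^*\in X^*$. Enlarge $D$ so that it also bounds all subgradients of the $g_i$ within distance 1 of $x^*$, and within distance 1 of $X^*$ if $X^*$ is bounded. Let $G_i$ be the supremum of the affine minorants of $g_i$ whose slopes have norm at most $D$, and let $G=\frac1n\sum_iG_i$.

Each $G_i$ is convex and $D$-Lipschitz, and $G_i\le g_i$. Wherever $g_i$ has a subgradient of norm at most $D$, the two functions agree and share that subgradient. Hence $G=g$ near $x^*$, so $x^*$ minimizes $G$ on $X$. Also, a convex function that is constant on a convex set is at least that constant on its affine hull. Therefore

$$G=g^*\ \text{on }X^*,\qquad G\ge g^*\ \text{on }Y. \tag{3}$$

Define $\bar y(r)=\frac1n\sum_iy_i(r)$ and

$$e(r)=\max_i\|x_i(r+1)-\bar y(r)\|,\qquad \sigma(r)=\beta(r)+D\alpha(r),\qquad \varphi(r)=6\sigma(r)e(r)+\sigma^2(r).$$

When time indices are omitted, $x_i,s_i,v_i$ are taken at $r+1$ and all other quantities at $r$. We write $\bar y^+=\bar y(r+1)$ and $\xi_i=\partial g_i(s_i)$.

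*Lemma 1:* Under Assumptions 1–3, $e(r)\to0$ and $\sum\varphi(r)<\infty$. Moreover, for every $u\in X$,

$$\|\bar y^+-u\|^2\le\|\bar y-u\|^2-2\alpha\big(G(\bar y)-G(u)-2D\rho(\bar y)\big)-\frac{2\beta}{n}\chi(\rho(\bar y))+\varphi. \tag{4}$$

*Proof 1:* We first prove the consensus estimate, which is that of [1] for general weights. Let $\gamma=b^{nH}$. The set of agents reached from a given agent grows in every $H$ steps until it equals $\mathcal N$. Thus every product of $nH$ consecutive weight matrices has all entries at least $\gamma$. Since $\sum_iw_i=n$ and $B_{ii}\ge b$, we get $w_i(r)\ge\gamma$ for all $r$.

Let $h_i=\beta v_i+\alpha\xi_i$, with mean $\bar h$. Then $\|h_i\|\le\sigma$ and $\bar y^+=\bar y-\bar h$. The vectors $\tilde y_i=y_i-w_i\bar y$ sum to zero and satisfy

$$\tilde y_i(r+1)=\sum_jB_{ij}\tilde y_j+\big(w_i(r+1)\bar h-h_i\big).$$

Measure a family of vectors by the sum of their norms. The family in brackets sums to zero and has size at most $2n\sigma$. No weight matrix increases the size. A product of $nH$ weight matrices multiplies the size of a zero-sum family by at most $1-\gamma$, as one sees by subtracting $\gamma$ from every entry. Since $x_i-\bar y=\sum_jB_{ij}\tilde y_j/w_i(r+1)$,

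$$\gamma e(r)\le(1-\gamma)^{\lfloor r/(nH)\rfloor}\sum_i\|\tilde y_i(0)\|+2n\sum_{l<r}(1-\gamma)^{\lfloor (r-1-l)/(nH)\rfloor}\sigma(l).$$

The convolution of a summable sequence with a square-summable one is square summable. Hence $\sum e^2(r)<\infty$, which gives the first two claims.

The projection inequality gives $\langle v_i,s_i-u\rangle\ge0$, so $\langle v_i,x_i-u\rangle\ge\chi(\operatorname{dist}(x_i,X_i))$. As $\chi$ is 2-Lipschitz,

$$\langle v_i,\bar y-u\rangle\ge\chi(\operatorname{dist}(\bar y,X_i))-3e.$$

Next, $\|\bar y-s_i\|\le\rho(\bar y)+e$, and therefore

$$\langle\xi_i,\bar y-u\rangle\ge G_i(s_i)-G_i(u)-D\|\bar y-s_i\|\ge G_i(\bar y)-G_i(u)-2D\rho(\bar y)-2De.$$

Substituting both bounds into the expansion of $\|\bar y-\bar h-u\|^2$ yields (4). ■

*Lemma 2:* Let Assumptions 1–3 hold.

(a) Let $\delta(r)=\operatorname{dist}(\bar y(r),S)$ for a nonempty set $S$. Suppose that for each $\varepsilon\in(0,1]$ there is $\eta>0$ such that $\delta^2(r+1)\le\delta^2(r)-\eta\alpha(r)+\varphi(r)$ for all large $r$ with $\delta(r)\ge\varepsilon$. Then $\delta(r)\to0$.

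(b) Suppose that $\|\bar y(r)-u\|$ converges for every $u\in X^*$. Suppose also that, along some subsequence, $\rho(\bar y)\to0$ and $\limsup G(\bar y)\le g^*$. Then all $x_i(r)$ converge to a common optimal solution.

*Proof 2:* (a) Since $\sum\alpha=\infty$, we have $\delta(r)<\varepsilon$ infinitely often. For large $r$, let $r'$ be the last such time before $r$. Then $\delta^2(r)\le(\varepsilon+\sigma(r'))^2+\sum_{l>r'}\varphi(l)$. As $r'\to\infty$, this gives $\limsup\delta(r)\le\varepsilon$.

(b) The subsequence is bounded, so a further subsequence tends to some $u\in X$ with $G(u)\le g^*$. Along it, $s_i\to u$. Since $g_i(s_i)=G_i(s_i)$, we obtain $g(u)=G(u)$, so $u\in X^*$. The limit of $\|\bar y(r)-u\|$ must then be zero, and $e(r)\to0$ completes the proof. ■

In the next theorem, parts (i) and (iii) adapt the penalty arguments of [8]–[10] to (2). Part (ii) uses the potential function of dual averaging [12].

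**Theorem 1:** Under Assumptions 1–3, the iterates of (2) have the following properties.

(i) If $\alpha(r)/\beta(r)\to0$ and $X^*$ is bounded, then $\operatorname{dist}(x_i(r),X^*)\to0$ for all $i$.

(ii) If $\alpha(r)/\beta(r)\to0$ and all $X_i$ equal $X$, then all $x_i(r)$ converge to a common optimal solution.

(iii) Suppose that, for some $x^*\in X^*$, $C\ge1$ and modulus $\omega$,

$$\operatorname{dist}(y,Y)\le C\omega(\rho(y))\quad\text{whenever }\|y-x^*\|\le1, \tag{5}$$

$$\sum_r\Delta(r)<\infty,\qquad\text{where }\Delta(r)=\sup_{0\le t\le1}\{\alpha(r)\omega(t)-\beta(r)t^2\}. \tag{6}$$

Then all $x_i(r)$ converge to a common optimal solution.

*Proof 3:* (i) Fix $\varepsilon\in(0,1]$. On the compact shell $\{y:\operatorname{dist}(y,X^*)=\varepsilon\}$ we have $G=g$, so each of its points has $\rho>0$ or $G>g^*$. The increasing open sets $\{G-g^*+M\rho>0\}$, $M=1,2,\dots$, thus cover the shell. Hence $G-g^*+M\rho\ge\eta$ on the shell for some $M$ and $\eta>0$. This function is convex and vanishes on $X^*$, so the bound holds wherever $\operatorname{dist}(y,X^*)\ge\varepsilon$.

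For $\kappa>0$, $0\le c\le\kappa$ and $t\ge0$, we have $ct-\kappa\chi(t)\le c^2/(4\kappa)$. At the points just described, it follows for large $r$ that

$$\alpha(G-g^*-2D\rho)+\frac\beta n\chi(\rho)\ge\alpha\eta-\frac{n(M+2D)^2\alpha^2}{4\beta}\ge\frac{\alpha\eta}{2}.$$

Now apply (4) with $u=P_{X^*}(\bar y)$, and then Lemma 2(a).

(ii) Here $\rho=\operatorname{dist}(\cdot,X)$. Write $\bar s=P_X(\bar y)$. Taking $u=\bar s$ in (4) gives

$$\rho^2(\bar y^+)\le\rho^2(\bar y)+6D\alpha\rho(\bar y)-\frac{2\beta}{n}\chi(\rho(\bar y))+\varphi.$$

If $\rho\ge\varepsilon$ with $\varepsilon\in(0,1]$, then $\chi(\rho)\ge\varepsilon\rho$. For large $r$, the two middle terms then sum to at most $-\varepsilon\alpha$. Lemma 2(a) gives $\rho(\bar y(r))\to0$.

For $u\in X^*$, let $V(y)=\|y-u\|^2-\rho^2(y)\ge0$. Its gradient $2(P_X(y)-u)$ is 2-Lipschitz. Since $\|\bar s-s_i\|\le e$,

$$\langle v_i,\bar s-u\rangle\ge-e,\qquad\langle\xi_i,\bar s-u\rangle\ge G_i(\bar s)-G_i(u)-2De.$$

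Consequently,

$$V(\bar y^+)\le V(\bar y)-2\langle\bar s-u,\bar h\rangle+\|\bar h\|^2\le V(\bar y)-2\alpha\big(G(\bar s)-g^*\big)+\varphi.$$

By (3) and the standard fact, $V(\bar y(r))$ converges and $\liminf G(\bar s)=g^*$. Because $\rho(\bar y(r))\to0$, Lemma 2(b) applies.

(iii) Construct $G$ using the point $x^*$ in (5). Put

$$L=\max\{1,\|\bar y-x^*\|\},\qquad t=\rho(\bar y)/L\le1,\qquad y'=x^*+(\bar y-x^*)/L.$$

Convexity gives $\rho(y')\le t$. By convexity again, together with (3) and (5),

$$g^*-G(\bar y)\le L\big(g^*-G(y')\big)\le LDC\omega(t).$$

Also, $\rho(\bar y)\le L\omega(t)$ and $\chi(\rho(\bar y))\ge Lt^2$. Let $c=\max\{1,2nD(C+2)\}$. Concavity gives $\omega(t)\le c\,\omega(t/c)$. With $G$ and $\rho$ evaluated at $\bar y$, we obtain

$$2n\alpha(g^*-G+2D\rho)-\beta\chi(\rho)\le L\big(c\alpha\omega(t)-\beta t^2\big)\le c^2L\Delta.$$

Thus

$$F:=\alpha(G-g^*-2D\rho)+\frac{\beta\chi(\rho)+c^2L\Delta}{2n}\ge0,$$

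and for $u\in X^*$ inequality (4) becomes

$$\|\bar y^+-u\|^2\le\|\bar y-u\|^2-2F-\frac{\beta\chi(\rho)}n+\frac{c^2L\Delta}{n}+\varphi. \tag{7}$$

Take $u=x^*$ and use $L\le1+\|\bar y-x^*\|^2$. The standard fact shows that $\bar y(r)$ is bounded, and hence so is $L$. Applied again to (7), it shows that $\|\bar y(r)-u\|$ converges for every $u\in X^*$ and that $\sum(F+\beta\chi(\rho))<\infty$.

Taking $t=1$ in (6) gives $\alpha\le\beta+\Delta$, so $\sum(F+\alpha\chi(\rho))<\infty$ as well. Since $\sum\alpha=\infty$, there is a subsequence with $\alpha>0$ along which $F/\alpha\to0$ and $\rho\to0$. As $F/\alpha\ge G-g^*-2D\rho$, Lemma 2(b) applies. ■

*Remark 1:* For a common set, (5) holds with $\omega(t)=t$, and then $\Delta\le\alpha^2/(4\beta)$. Hence (iii) contains [3, Theorem 1], without monotone step-sizes or a relation between $\beta$ and $D$. Part (ii) also admits pairs excluded there, such as $\alpha(r)=(r+1)^{-0.7}$ and $\beta(r)=(r+1)^{-0.6}$.

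*Remark 2:* Take $\alpha(r)=1/(r+1)$ and any square-summable $\beta(r)\ge(r+1)^{-0.6}$, which includes the choice in [3]. The expression in (6) is positive only if $t^2<\omega(1)(r+1)^{-0.4}$. By concavity,

$$\Delta(r)\le\sqrt{\omega(1)}\,\frac{\omega((r+1)^{-0.2})}{r+1}.$$

By the integral test, (6) holds whenever $\int_0^1\omega(t)t^{-1}dt<\infty$.

This covers all closed convex semialgebraic $X_i$. Indeed, Łojasiewicz's inequality [13, Corollary 2.6.7] states that continuous semialgebraic functions $f_1,f_2$ on a compact semialgebraic set, with $f_1^{-1}(0)\subseteq f_2^{-1}(0)$, satisfy $|f_2|^N\le c|f_1|$ for some $c$ and integer $N\ge1$. Taking $f_1=\rho$ and $f_2=\operatorname{dist}(\cdot,X)$ gives (5) with $\omega(t)=t^{1/N}$.

We now turn to arbitrary sets. Given positive integers $T_1,T_2,\dots$, use successive blocks of consecutive steps, possibly separated by finite gaps, and set

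$$\beta(r)=(r+1)^{-0.6},\qquad \alpha(r)=\begin{cases}2^{-j}T_j^{-2}\beta(r),&r\text{ in block }j,\\0,&\text{otherwise.}\end{cases} \tag{8}$$

Each block ends as soon as its sum of $\alpha(r)$ reaches 1, so that sum lies in $[1,2]$. Assumption 3 then holds, and $\alpha(r)/\beta(r)\to0$.

*Lemma 3:* Suppose that, for some $x^*\in X^*$ and $C\ge1$, and for all $j$,

$$\operatorname{dist}(y,Y)\le C2^{-j}\quad\text{whenever }\|y-x^*\|\le1\text{ and }\rho(y)\le1/T_j. \tag{9}$$

Then some modulus satisfies both (5) and (6) for the step-sizes (8).

*Proof 4:* The function $\omega(t)=\inf_j(2^{-j}+T_jt)$ is a modulus. If $\|y-x^*\|\le1$ and $\rho(y)>1/T_j$, then $\operatorname{dist}(y,Y)\le1<T_j\rho(y)$. Together with (9), this proves (5). In block $j$,

$$\Delta\le2^{-j}\alpha+\frac{T_j^2\alpha^2}{4\beta}=\frac54\,2^{-j}\alpha.$$

Outside the blocks $\Delta=0$, so (6) follows. ■

By compactness, every problem has integers $T_j$ satisfying (9). The difficulty is to find each of them from finitely many projections. The following rule does so when $\min\{k,p-k\}\le1$. It exchanges cutting planes, as in [14], but uses them only to set the step-sizes.

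Assume that the agents have labels, know $n$, and share a dense sequence $q_1,q_2,\dots$ in $\mathbb R^p$. At step $l$, agent $i$ computes $a_{il}=P_{X_i}(q_l)$. Each agent relays all such points that it has computed or received. These points define the polyhedra

$$O_t=\big\{y:\langle q_l-a_{il},y-a_{il}\rangle\le\|q_l-a_{il}\|/t\ \text{ for all }i\in\mathcal N,\ l\le t\big\},$$

$$I_t=\bigcap_{i=1}^n\operatorname{conv}\{a_{i1},\dots,a_{it}\}.$$

Convexity and the projection inequality give

$$I_t\subseteq X\subseteq\{y:\rho(y)\le1/t\}\subseteq O_t. \tag{10}$$

Let $O_{m,t}=O_t\cap[-m,m]^p$. Let $A_{m,t}$ be the largest area of a triangle with vertices in $O_{m,t}$, and let $E_{m,t}$ be the largest distance from a point of $O_{m,t}$ to $I_t$. Both are zero if $O_{m,t}$ is empty, and the distance to an empty set is infinite. Define

$$W_t=2^{-t}+\sum_{m=1}^t2^{-m}\min\{1,A_{m,t},E_{m,t}\},\qquad T_j=\min\{t\ge1:W_t\le2^{-j}\}. \tag{11}$$

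Block $j$ starts at the first step $r\ge2T_j$ after the earlier blocks have ended. Thus $\alpha(r)$ is determined by the points $a_{il}$ with $l\le r/2$. An agent that still lacks one of these points uses 0 in place of $\alpha(r)$.

**Theorem 2:** Let $k=\dim X$ satisfy $\min\{k,p-k\}\le1$. Under Assumptions 1 and 2, all $x_i(r)$ generated by (2), (8) and (11) converge to a common optimal solution of (1). The agents need not know $k$, $D$, $b$, $H$ or any error bound.

*Proof 5:* Each point $a_{il}$ reaches all agents within $nH$ steps. Hence all agents use the same $\alpha(r)$ for large $r$. The earlier substitutions preserve $\|h_i\|\le\sigma$, and the proofs above need the descent inequalities only for large $r$. We may therefore ignore these substitutions.

We first show that $W_t\to0$. Let $y$ be a cluster point of points $y_t\in O_t$ as $t\to\infty$. Then $\langle q_l-a_{il},y-a_{il}\rangle\le0$ for all $i,l$. Letting $q_l$ approach $y$ gives $\operatorname{dist}(y,X_i)=0$. So every such cluster point lies in $X$.

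If $k\le1$, any three points of $X$ are collinear. By compactness, $A_{m,t}\to0$ for each $m$.

If $k\ge p-1$, we claim that each $x\in\operatorname{ri}X$ belongs to $I_t$ for all large $t$. Fix $i$ and consider two cases.

- If $x$ is interior to $X_i$, the points $a_{il}=q_l$ lying near $x$ are dense in a ball around $x$. Hence $x$ is a convex combination of finitely many of them.
- Otherwise, take a hyperplane supporting $X_i$ at $x$, with outward normal $\nu$. Since $x\in\operatorname{ri}X$, this hyperplane contains $X$. Hence $k=p-1$ and the hyperplane is $\operatorname{aff}X$. The set $\{y+\tau\nu:y\in\operatorname{ri}X,\ \tau>0\}$ is then open in $\mathbb R^p$, and $P_{X_i}(y+\tau\nu)=y$ on it. So the points $a_{il}$ include a dense subset of $\operatorname{ri}X$, and again $x$ is a convex combination of finitely many of them.

This proves the claim. Since $\operatorname{ri}X$ is dense in $X$, the statement about cluster points gives $E_{m,t}\to0$ for each $m$.

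For both ranges of $k$, dominated convergence gives $W_t\to0$. Every $T_j$ is therefore finite, and every block is executed. If $X^*$ is a single point, Theorem 1(i) finishes the proof.

Otherwise, take distinct $x^*,x'\in X^*$. Choose $m$ so that $[-m,m]^p$ contains $x'$ and the unit ball around $x^*$. Let $\|y-x^*\|\le1$ and $\rho(y)\le1/t$. By (10), the points $y,x^*,x'$ lie in $O_{m,t}$. The line through $x^*$ and $x'$ lies in $Y$, and so does $I_t$. Consequently,

$$\operatorname{dist}(y,Y)\le\min\Big\{1,\frac{2A_{m,t}}{\|x^*-x'\|},E_{m,t}\Big\}\le CW_t,\qquad C=2^m\max\Big\{1,\frac2{\|x^*-x'\|}\Big\}.$$

For $t\ge m$, the last inequality uses the $m$-th term of (11). For $t<m$, it uses $W_t\ge2^{-m}$. Taking $t=T_j$ proves (9), so Lemma 3 and Theorem 1(iii) apply. ■

It remains to show that the dimension condition is necessary. Fix $n\ge2$ and $2\le k\le p-2$. Let $\mathcal F$ be the family of problems (1) in which

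- $g_i(x)=x^{(2)}$ for all $i$;
- $X_i=\{x:x^{(p)}\le0\}$ for $i\ne2$;
- $X_2$ is compact and convex, and $\dim X=k$.

An *algorithm* knows this description and accesses $X_2$ through exact calls to $P_{X_2}$. It announces outputs $x(1),x(2),\dots$, each after finitely many calls. All its decisions are measurable functions of a random seed and the answers received so far. Memory and computation are unrestricted, so this model includes any distributed method that accesses the sets by projections.

The proof below waits until the algorithm approaches a solution and then changes the problem without changing any past answer. This pattern comes from identification in the limit [15] and resisting oracles [16]. The additional ingredient is a contact set that exact projections never hit.

**Theorem 3:** Suppose that an algorithm achieves $\operatorname{dist}(x(r),X^*)\to0$ in probability on every problem in $\mathcal F$. Then there is a problem in $\mathcal F$ on which $x(r)$ fails to converge with probability one. In particular, no algorithm converges almost surely to an optimal solution on every problem in $\mathcal F$.

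*Proof 6:* *Step 1: A value that is never queried.* Call a nonempty polytope rational if finitely many inequalities with rational coefficients define it. Given a finite, possibly empty, list $\Pi_1,\dots,\Pi_N$ of rational polytopes, consider the fictitious run whose $l$-th call is answered by $P_{\Pi_l}$. If the algorithm makes a next query, the distribution of its $(p-1)$-th coordinate has at most countably many atoms.

There are countably many lists, so some $\theta_0\in(-1,1)$ is an atom for none of them. Outside one null set of seeds, no query in any of these runs has $(p-1)$-th coordinate $\theta_0$.

*Step 2: The problems.* Choose rationals $\theta_j^-<\theta_0<\theta_j^+$ in $[-1,1]$, both tending to $\theta_0$, and put

$$\psi(\theta)=\sup_{j\ge1}2^{-j}\max\{\theta-\theta_j^+,\ \theta_j^--\theta\}.$$

This convex function is nonnegative and vanishes only at $\theta_0$. For any $J$, its first $J$ terms are negative near $\theta_0$, and the other terms are at most $2^{-J}|\theta-\theta_0|$. Hence $\psi'(\theta_0)=0$.

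For positive rationals $1=\eta_1\ge\eta_2\ge\cdots$, to be chosen in Step 4, define

$$K_0=\big\{x\in[-1,1]^p:\ x^{(p)}\ge\psi(x^{(p-1)}),\ \ x^{(p)}\ge|x^{(l)}|\text{ for }k<l\le p-2\big\},$$

$$\ell_m(x)=-x^{(2)}-4^{-m}\big(2+(-1)^mx^{(1)}\big),\qquad K_m=K_{m-1}\cap\{x:x^{(p)}\ge\eta_m\ell_m(x)\}.$$

Let $K_\infty=\bigcap_mK_m$, and note that $\ell_m\le1$ on the cube. For $1\le m\le\infty$, let problem $m$ be the one with $X_2=K_m$.

A feasible point has $x^{(p)}=0$, $x^{(p-1)}=\theta_0$, and $x^{(l)}=0$ for $k<l\le p-2$. For finite $m$, its first $k$ coordinates range over the part of $[-1,1]^k$ where

$$x^{(2)}\ge-4^{-m}\big(2+(-1)^mx^{(1)}\big).$$

The earlier inequalities are redundant, because this lower bound lies in $[-3\cdot4^{-m},-4^{-m}]$. For $m=\infty$, the condition is $x^{(2)}\ge0$. Thus all these problems belong to $\mathcal F$. For finite $m$, every optimal solution has $x^{(1)}=(-1)^m$.

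*Step 3: The answers avoid the contact set.* Let $m<\infty$, $q^{(p-1)}\ne\theta_0$ and $s=P_{K_m}(q)$. Suppose that $s^{(p)}=0$, so that $s^{(p-1)}=\theta_0$. Replacing the last two coordinates of $s$ by $(\theta_0+\tau,\psi(\theta_0+\tau))$ gives a point of $K_m$ for all small $|\tau|$. Its squared distance to $q$ has derivative $2(\theta_0-q^{(p-1)})\ne0$ at $\tau=0$. This contradicts the choice of $s$, so $s^{(p)}>0$.

On the cube, the $j$-th term of $\psi$ is at most $2^{1-j}$. Near $s$, all but finitely many of these terms are therefore irrelevant, and $K_m$ coincides with a rational polytope $\Pi$. A local minimizer of the distance to $q$ on a convex set is global, so $s=P_\Pi(q)$.

By induction on the calls, outside the null set of Step 1, every finite part of the run on problem $m$ is a fictitious run, and every answer has $s^{(p)}>0$.

*Step 4: Forcing oscillation.* Set $r_0=0$, and suppose that $\eta_1,\dots,\eta_m$ and $r_{m-1}$ have been chosen. By hypothesis, there is $r_m>r_{m-1}$ such that the run on problem $m$ satisfies

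$$(-1)^mx^{(1)}(r_m)\ge\tfrac12 \tag{12}$$

with probability at least $1-2^{-m}$. Only finitely many calls precede $x(r_m)$. By Step 3, we can choose a rational $\eta_{m+1}\in(0,\eta_m]$ such that, with probability at least $1-2^{-m}$, all their answers have $s^{(p)}\ge\eta_{m+1}$. This defines the whole sequence $\eta_m$.

An answer with $s^{(p)}\ge\eta_{m+1}$ satisfies $s^{(p)}\ge\eta_j\ell_j(s)$ for every $j>m$. It therefore lies in $K_\infty\subseteq K_m$, and so it is also the projection of the same query onto $K_\infty$. On this event, the runs on problems $m$ and $\infty$ with the same seed agree up to $x(r_m)$.

Hence (12) holds on problem $\infty$ with probability at least $1-2^{1-m}$. By the Borel–Cantelli lemma, almost surely it holds for all large $m$, and then $x(r)$ does not converge. ■

*Remark 3:* By Theorem 1(i), iteration (2) meets the hypothesis of Theorem 3 under Assumptions 1 and 3 whenever $\alpha/\beta\to0$. So, for $p\ge4$ and $n\ge2$, Theorem 1(i) cannot be strengthened to convergence of the iterates, and Theorem 1(ii) does not extend to private sets.

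*Remark 4:* The convex function $f=\frac12\sum_i\operatorname{dist}^2(\cdot,X_i)$ has a Lipschitz gradient and minimizer set $X$. Its value and gradient are obtained from projections. Theorem 3 thus also applies to minimizing a linear function over the minimizers of a smooth convex function. For $p\ge4$, no first-order method has iterates that converge to a solution on all solvable problems of that form.

**Examples:** Two examples, both checked by hand, illustrate Theorem 1.

First, take $n=2$ and $p=3$. Let $X_1,X_2$ be the tangent cylinders $(x^{(1)})^2+(x^{(2)}\mp1)^2\le1$, and let $g_{1,2}(x)=x^{(1)}+|x^{(3)}\mp1|$. Then $X$ is the third coordinate axis and $X^*$ is a segment. The point $(t,0,0)$ has distance $|t|$ from $X$ but $\rho\le t^2/2$, so linear regularity fails. No Lagrange multipliers exist either: on $X$, all normals to the two sets have first coordinate 0, while all subgradients have first coordinate 1. Nevertheless, under Assumption 1, Remark 2 gives convergence with the step-sizes of [3].

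Second, take $p=1$, $X_i=[0,\infty)$, $g_i(x)=x$ and $\alpha=\lambda\beta$ with $0<\lambda\le1$. If $y_i(0)=-\lambda$, the last two terms in (2d) cancel at every step, and $x_i(r)=-\lambda\notin X$ for all $r$. Thus a small constant ratio cannot replace $\alpha/\beta\to0$ in Theorem 1(ii).

**Conclusion:** The convergence theorem of [3] has been extended to private convex sets without a constraint qualification. Consider solvable problems with Lipschitz convex costs, at least two agents, exact projections, and networks satisfying Assumption 1. One algorithm can converge to an optimal solution on all such problems with a $k$-dimensional feasible set in $\mathbb R^p$ if and only if $\min\{k,p-k\}\le1$. Whenever this is possible, the push-sum iteration (2) achieves it. The tuning rule needs growing memory and messages, and we claim no convergence rate. For semialgebraic sets, a fixed step-size schedule suffices in every dimension.
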